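# MAXISETS OF DATA-DRIVEN THRESHOLDING FOR DENSITY ESTIMATION ON $\mathbb R^d$ UNDER $L_p$ LOSS

Claude

*Autonomous unpublished manuscript*

*A density in $L_p(\mathbb R^d)$, $1<p<\infty$, possibly unbounded and with unbounded support, is estimated by wavelet thresholding with data-driven thresholds. The basis is compactly supported, with piecewise Lipschitz analysis functions and reconstruction functions of Hölder regularity greater than $d$. For a large enough threshold constant, we determine the maxiset under the $L_p$ loss for every rate $(\log n/n)^{\alpha p/2}$, $0<\alpha<1$. It is the intersection of a Besov space and a variance-weighted weak Besov space, and it is the weak space alone when no maximal resolution level is imposed. Autin obtained the first description for $d=1$, $\alpha p>2$, step-function bases and a Besov loss. Our main tool is a Temlyakov-type inequality valid for every density in $L_p$. We also show that the weak space is the ideal maxiset of the procedures that, with high probability, inflate no coefficient.*

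Key words: Besov spaces, data-driven thresholds, density estimation, maxiset, Temlyakov property, wavelets.

2020 Mathematics Subject Classification: 62G07, 62G20, 42C40.

## 1. Introduction

The maxiset of a procedure is the set of all functions that it estimates at a prescribed rate. For the hard thresholding estimator of a compactly supported density [8], this set was described by Cohen, DeVore, Kerkyacharian and Picard [5]. On the whole line, Juditsky and Lambert-Lacroix [11] proposed to compare each empirical coefficient with its own estimated standard deviation.

Autin [1, Theorem 5.1] showed that the maxiset of this data-driven rule, for the rate $(\log n/n)^{\alpha p/2}$, is the intersection of a Besov space and a weighted weak Besov space $W^*$. His theorem has three restrictions. It requires $\alpha p>2$, which forces $p>2$ and a bounded density. It uses the $\mathcal B^0_{p,p}$ loss as a substitute for the $L_p$ loss. It also needs an analysis wavelet that stays away from zero on its support.

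For $p=2$, where the two losses are equivalent, Reynaud-Bouret and Rivoirard [15] obtained the corresponding maxiset for all $\alpha$ in the Poisson model. Reynaud-Bouret, Rivoirard and Tuleau-Malot [16] proved an $L_2$ oracle inequality for densities. Both papers work on $\mathbb R$ with step-function wavelets. Goldenshluger and Lepski [10] obtained nearly minimax $L_p$ rates on $\mathbb R^d$ with a kernel method, without describing its maxiset. To our knowledge, the $L_p$ maxiset of data-driven thresholding has not been identified for any $p\ne2$.

The obstacle is that the general theory of Kerkyacharian and Picard [12] needs the Temlyakov property of the basis weighted by the standard deviations. In related models this property is derived from a Muckenhoupt condition [13]. For densities it can fail (Remark 3.1). We show that positivity of the density nevertheless gives an inequality of this type on the set of significant coefficients (Theorem 3.1), and that this is enough.

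We obtain three results, for $1<p<\infty$, $0<\alpha<1$, any dimension $d$, and the bases of Section 2. These bases include all sufficiently regular Daubechies wavelets.

1. Autin's description holds without the three restrictions, for a large threshold constant that does not depend on $\alpha$ or on the density (Theorem 4.2). If the maximal resolution level is removed, the maxiset is $W^*$ itself. This is a strict gain exactly when $\alpha p<2$.
2. The space $W^*$ contains the maxiset of every *non-inflating* procedure, whether or not it is a thresholding rule, and one such procedure attains it (Corollary 4.1).
3. The union of the maxisets of the hard thresholding rules is identified (Theorem 5.1). It is strictly smaller than the data-driven maxiset, and the condition $\alpha p>2$ cannot be removed from Autin's theorem on hard thresholding.

Section 2 sets out the model. Section 3 introduces the spaces and the key inequality. Section 4 contains the main theorem, and Section 5 the comparison with nonrandom thresholds. The technical proofs are in Section 6.

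## 2. Model and Wavelet Bases

Fix $1<p<\infty$ and $0<\alpha<1$. We observe independent $X_1,\dots,X_n$ with density $f\in\mathcal D_p$, where $\mathcal D_p$ is the set of probability densities in $L_p(\mathbb R^d)$.

Let $(\phi,\psi,\tilde\phi,\tilde\psi)$ be compactly supported scaling functions and wavelets of a biorthogonal pair of multiresolution analyses of $L_2(\mathbb R)$, with $\int\phi=\int\tilde\phi=1$. We assume throughout:

- $\phi$ and $\psi$ are Lipschitz on each interval $[i/2,(i+1)/2)$, $i\in\mathbb Z$;
- $\tilde\phi,\tilde\psi\in C^{d+\varepsilon}$ for some $0<\varepsilon<1$.

Regular Daubechies wavelets [6] qualify. So do the step-function bases of [4] with regular duals, which for $d=1$ are the bases of [1] (with $N\ge1$ there).

For $\omega\in\{0,1\}^d$, let $\psi^\omega$ be the tensor product whose $i$th factor is $\phi$ if $\omega_i=0$ and $\psi$ otherwise. Define $\tilde\psi^\omega$ likewise. An *index* is a triple $I=(j,k,\omega)$ with level $j\ge0$ and $k\in\mathbb Z^d$, where $\omega=0$ is allowed only for $j=0$. We also write $I$ for the cube $2^{-j}(k+[0,1)^d)$, which has side $\ell_I$ and volume $|I|$. Each cube carries at most $2^d$ indices. Put
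$$\psi_I(x)=\psi^\omega(2^jx-k),\qquad \tilde\psi_I(x)=\tilde\psi^\omega(2^jx-k),\qquad K=1\vee\max_\omega\|\psi^\omega\|_\infty .$$
Fix an odd integer $m$ such that both functions are supported in the concentric cube $I^*$ of side $m\ell_I$. Note that $I\subset J$ implies $I^*\subset J^*$.

For $g\in L_p$ let $b_I(g)=\int g\psi_I$ and $a_I(g)=b_I(g)/|I|$. We omit the argument when $g=f$, and we set
$$P_I=\int_{I^*}f,\qquad V_I=\int\psi_I^2f,\qquad \sigma_I^2=V_I-b_I^2,\qquad s_I=\frac{\sqrt{P_I}}{|I|}.$$
Thus $\beta_{jk}$ and $\sigma_{jk}$ of [1] are $|I|^{-1/2}b_I$ and $|I|^{-1/2}\sigma_I$. We have
$$b_I^2\le V_IP_I,\qquad V_I\le K^2P_I,\qquad |b_I|\le KP_I. \tag{2.1}$$
The empirical means of $\psi_I$, $\psi_I^2$ and $\mathbf 1_{I^*}$ are denoted by $\hat b_I$, $\hat V_I$ and $\hat P_I$. They also satisfy (2.1).

Finally, $t_n=\sqrt{\log n/n}$, and $j_n$ is the integer with $2^{dj_n}\le t_n^{-2}<2^{d(j_n+1)}$. The letters $c,C$ denote positive constants that may change from line to line.

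## 3. Maxisets and Sequence Spaces

**3.1. Losses.** For a sequence $c=(c_I)$ and $1<q\le\infty$, set
$$\|c\|_{p,q}=\Big\|\Big(\sum_I|c_I|^q\mathbf 1_I\Big)^{1/q}\Big\|_p,$$
with a supremum if $q=\infty$. For a function $g$, set $\|g\|_{p,q}=\|(a_I(g))\|_{p,q}$. These norms decrease with $q$. For a sequence carried by one level, $\|c\|_{p,q}^p\asymp\sum|I||c_I|^p$.

We use the standard facts that $g=\sum a_I(g)\tilde\psi_I$ unconditionally in $L_p$ and that
$$\|g\|_{p,2}\asymp\|g\|_p .$$
See [14] for unconditionality; the equivalence then follows from the Khintchine and Fefferman–Stein inequalities. So $q=2$ gives the $L_p$ loss, while $q=p$ gives the Besov loss of [1].

The maxiset of a procedure $\hat f=(\hat f_n)$ is
$$MS_q(\hat f)=\Big\{f\in\mathcal D_p:\ \limsup_n\, t_n^{-\alpha p}\,\mathbb E\|\hat f_n-f\|_{p,q}^p<\infty\Big\}.$$
For keep-or-kill rules with a maximal level, the upper limit may be replaced by a supremum over $n\geq2$.

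**3.2. Functional spaces.** All our spaces are subsets of $\mathcal D_p$.

**Definition 3.1.** The spaces $\mathcal B^s_{p,\infty}$, $W$ and $W^*$ are defined respectively by
$$\sup_j2^{jsp}\sum_{|I|=2^{-jd}}|I||a_I|^p<\infty,$$
$$\sup_{\lambda>0}\lambda^{-\alpha p}\sum_I|I||a_I|^p\,\mathbf 1\{|b_I|\le\lambda|I|^{1/2}\}<\infty,$$
$$\sup_{\lambda>0}\lambda^{-\alpha p}\sum_I|I||a_I|^p\,\mathbf 1\{|b_I|\le\lambda\sigma_I\}<\infty .$$
We abbreviate $\mathcal B=\mathcal B^{d\alpha/2}_{p,\infty}$.

For $d=1$, $W$ and $W^*$ are the spaces $W((1-\alpha)p,p)$ and $W^*((1-\alpha)p,p)$ of [1].

**3.3. A Temlyakov-type inequality.** Given $0<\delta\le1$, call an index *degenerate* if $V_I<\delta P_I$. We measure the significance of a coefficient by
$$\varrho_I=\sqrt{P_I}\quad\text{if $I$ is degenerate},\qquad \varrho_I=\frac{|b_I|}{K\sqrt{P_I}}\quad\text{otherwise},$$
with $0/0=0$. By (2.1),
$$\varrho_I\le\sqrt{P_I},\qquad |a_I|\le K\varrho_Is_I,\qquad |b_I|\le K\delta^{-1/2}\varrho_I\sqrt{V_I}. \tag{3.1}$$
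For $\lambda>0$ put
$$u_I(\lambda)=|a_I|\,\mathbf 1\{\varrho_I\le\lambda\}+\lambda s_I\,\mathbf 1\{\varrho_I>\lambda\}.$$
Let $\Gamma_\lambda=\sup u_I(\lambda)\mathbf 1_I$, the supremum being over the indices that are nondegenerate or satisfy $\varrho_I\le\lambda$.

**Theorem 3.1.** *There is $\delta\in(0,1]$, depending only on $p$, $d$ and the basis, such that for all $1<q\le\infty$, $f\in\mathcal D_p$ and $\lambda>0$,*
$$N_q(\lambda):=\big\|\big(\lambda s_I\mathbf 1\{\varrho_I>\lambda\}\big)\big\|_{p,q}\le C\|\Gamma_\lambda\|_p .$$
*The constant $C$ does not depend on $f$ or $\lambda$.*

The proof is in the Appendix. This value of $\delta$ is kept from now on.

**Remark 3.1.** A sum over scales cannot be bounded by a supremum in this way on arbitrary families of indices. Take $d=1$ and rapidly increasing levels $l_i$. In each dyadic subinterval of $[0,1]$ of level $l_i$, spread a mass $4^{-l_i}$ over a piece of relative length $4^{-i}$. Put the remaining mass far away. At each level $l_i$, the intervals with $I^*$ disjoint from the earlier pieces have $s_I\asymp1$, and they cover a common set of measure at least $1/2$. On $N$ such levels, $\|(s_I)\|_{p,2}\asymp\sqrt N$, whereas $\|(s_I)\|_{p,\infty}\asymp1$.

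Put $T(\lambda)=\|(a_I\mathbf 1\{\varrho_I\le\lambda\})\|_{p,\infty}$. This function is nondecreasing and bounded by $C\|f\|_p$.

**Proposition 3.1.** *For $f\in\mathcal D_p$ and $1<q\le\infty$, the following are equivalent:*

(a) $f\in W^*$;

(b) $\sup_\lambda\lambda^{-\alpha}T(\lambda)<\infty$;

(c) $\sup_\lambda\lambda^{-\alpha}\|u(\lambda)\|_{p,q}<\infty$.

*Proof.* (a)⇒(b). Only small $\lambda$ matter. If $\varrho_I\le\lambda$ and $K\delta^{-1/2}\lambda\le1/2$, then (3.1) gives $V_I\le2\sigma_I^2$ and $|b_I|\le C\lambda\sigma_I$. Now use $\|\cdot\|_{p,\infty}\le\|\cdot\|_{p,p}$.

(b)⇒(c). We use the dyadic slicing of [5, 12]. If $I$ is nondegenerate and $2^{i-1}\lambda<\varrho_I\le2^i\lambda$ with $i\ge1$, then $\lambda s_I\le2^{1-i}|a_I|$. By Theorem 3.1, and since $\alpha<1$,
$$N_q(\lambda)\le C\sum_{i\ge0}2^{-i}T(2^i\lambda)\le C\lambda^\alpha .$$
If $2^{-i}\lambda<\varrho_I\le2^{1-i}\lambda$, then $|a_I|\le2K2^{-i}\lambda s_I$ by (3.1). If $\varrho_I=0$, then $a_I=0$. Hence
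$$\|(a_I\mathbf 1\{\varrho_I\le\lambda\})\|_{p,q}\le2K\sum_{i\ge1}N_q(2^{-i}\lambda)\le C\lambda^\alpha .$$

Clearly (c) implies (b), so (c) does not depend on $q$. Finally, $|b_I|\le\lambda\sigma_I$ implies $|a_I|\le K\lambda s_I$, and hence $|a_I|\le Ku_I(\lambda)$. So (c) with $q=p$ gives (a). □

Replace $\varrho_I$ by $|b_I||I|^{-1/2}$ and $s_I$ by $|I|^{-1/2}$, with no degenerate indices. Theorem 3.1 then reduces to summing a geometric series, and the same proof gives the classical equivalence of [5]:
$$f\in W\iff\big\|(a_I\mathbf 1\{|b_I|\le\lambda|I|^{1/2}\})\big\|_{p,\infty}=O(\lambda^\alpha)\iff\big\|\big(|a_I|\wedge\lambda|I|^{-1/2}\big)\big\|_{p,q}=O(\lambda^\alpha). \tag{3.2}$$

**Corollary 3.1.** *Let $f\in MS_q(\hat f)$. Suppose that, for some $c>0$ and all large $n$, we have $\mathbb E|a_I(\hat f_n)-a_I|\ge|a_I|/4$ whenever $\varrho_I\le ct_n$. Then $f\in W^*$.*

*Proof.* Minkowski's integral inequality gives $T(ct_n)\le4\,\mathbb E\|\hat f_n-f\|_{p,\infty}\le Ct_n^\alpha$. Since $T$ is monotone and bounded and $t_{n+1}/t_n\to1$, condition (b) holds. □

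**Proposition 3.2.**

1. *$W^*\subset\mathcal B^s_{p,\infty}$ for $s=\frac{d\alpha(p-1)}{p(2-\alpha)}$.*
2. *$W^*\subset\mathcal B$ if and only if $\alpha p\ge2$.*
3. *$\mathcal B\cap W\subset L_\infty$ if and only if $\alpha p>2$.*
4. *$L_\infty\cap\mathcal B\cap W$ is strictly contained in $\mathcal B\cap W^*$.*

*Proof.* Let $f\in W^*$. If $|b_I|\le t$, then $|b_I|\le\sqrt{KtP_I}$ by (2.1), so $|a_I|\le\sqrt K\,u_I(\sqrt t)$. Proposition 3.1 yields
$$\sum_I|I|^{1-p}|b_I|^p\,\mathbf 1\{|b_I|\le t\}\le Ct^{\alpha p/2}.$$
Taking $t=|b_I|$ and keeping one term gives $|b_I|\le C|I|^{2(p-1)/(p(2-\alpha))}$. Taking this last bound as $t$, and keeping one level, gives part 1. Moreover, $s\ge d\alpha/2$ if and only if $\alpha p\ge2$.

If $f\in\mathcal B$, then $|a_I|\le C|I|^{\alpha/2-1/p}$, so $f$ is bounded when $\alpha p>2$. If $f$ is bounded, then $\sigma_I\le C|I|^{1/2}$, so $L_\infty\cap W\subset W^*$. The counterexamples that complete parts 2–4 are in the Appendix. □

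## 4. Ideal Maxiset for Non-Inflating Rules

**4.1. Definitions.** As in [1], a space is the *ideal maxiset* of a family of procedures if it contains the maxiset of every member and equals the maxiset of one of them. The next definition adapts the shrinkage condition of Donoho [7].

**Definition 4.1.** A procedure $\hat f$ with values in $L_p$ is *non-inflating* if there are $A\ge1$ and $\gamma>0$ such that, for all large $n$,
$$\sup_{g\in\mathcal D_p}\ \sup_I\ \mathbb P_g\big(|b_I(\hat f_n)|>A|b_I(g)|\big)\le n^{-\gamma}.$$

No particular form is imposed on the estimator.

**4.2. Upper bound for the maxisets.**

**Theorem 4.1.** *If $\hat f$ is non-inflating, then $MS_q(\hat f)\subset W^*$ for all $1<q\le\infty$.*

*Proof.* We use a change of measure in the manner of Brown and Low [3]. For equivalent densities $f,g$ and any event $E$, the Cauchy–Schwarz inequality gives
$$\mathbb P_f(E)^2\le\mathbb P_g(E)\Big(\int f^2/g\Big)^n. \tag{4.1}$$
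For $|\tau|\le1/(2K)$, the density $g_\tau=f(1+\tau\psi_I)/(1+\tau b_I)$ is at most $3f$. Using $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$, we find
$$b_I(g_\tau)=\frac{b_I+\tau V_I}{1+\tau b_I},\qquad \int\frac{f^2}{g_\tau}\le1+3\tau^2V_I,\qquad \int\frac{g_\tau^2}{f}\le1+4\tau^2V_I. \tag{4.2}$$

Let $b_I\ne0$ and $\varrho_I\le\lambda$, with $\lambda$ small. We construct $g\in\mathcal D_p$ such that
$$|b_I(g)|\le\frac{|b_I|}{2A},\qquad \int f^2/g\le1+C_A\lambda^2 .$$

If $|b_I|\le V_I/(2K)$, take $g=g_\tau$ with $\tau=-b_I/V_I$. Then $b_I(g)=0$, and $\tau^2V_I\le K^2\lambda^2/\delta$ by (3.1).

If $|b_I|>V_I/(2K)$, then $P_I\le C\lambda^2$. Indeed, $P_I=\varrho_I^2$ for a degenerate index, and otherwise $\delta P_I\le V_I<2K^2\lambda\sqrt{P_I}$. Multiply $f$ by $1/(4A)$ on $I^*$ and renormalize. The normalizing constant lies in $[1/2,1]$. So the resulting density $g$ satisfies $|b_I(g)|\le|b_I|/(2A)$ and $\int f^2/g\le1+4AP_I$.

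Now take $\lambda=ct_n$ with $C_Ac^2=\gamma/2$, and $E=\{|b_I(\hat f_n)|>|b_I|/2\}$. Then $\mathbb P_g(E)\le n^{-\gamma}$, and (4.1) gives $\mathbb P_f(E)\le n^{-\gamma/4}\le1/2$ for large $n$. Corollary 3.1 applies. □

**4.3. Data-driven rules.** Let $v=\mu t_n$ and $\kappa\geq1$. Let $J_n=j_n$ for all $n$, or $J_n=\infty$ for all $n$. A *data-driven rule* is an estimator
$$\bar f_n=\sum_{I\text{ kept}}|I|^{-1}\hat b_I\,\tilde\psi_I$$
that keeps no index of level $j\ge J_n$, and whose measurable decisions at the levels $j<J_n$ satisfy:

- **(R1)** if $I$ is kept, then $|\hat b_I|>v(\hat V_I-\hat b_I^2)^{1/2}$;
- **(R2)** if $I$ is not kept, then $|\hat b_I|\le\kappa\big(v\hat P_I^{1/2}+v^2\big)$.

The rule of Juditsky and Lambert-Lacroix, in the form studied in [1], keeps $I$ exactly when the inequality in (R1) holds, and has $J_n=j_n$. The thresholds of [16] also satisfy (R1) and (R2). So does the *counting rule*, which has $J_n=\infty$ and keeps $I$ exactly when $|\hat b_I|>Kv\hat P_I^{1/2}$.

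For $v\le1$, (R1) and (2.1) show that
$$I\text{ kept}\ \Longrightarrow\ \hat b_I^2>v^2\hat V_I/2\ \Longrightarrow\ \hat P_I>v^2/2. \tag{4.3}$$
For large $n$, a kept index thus has at least two observations in $I^*$. Hence $\bar f_n$ is almost surely a finite sum, even when $J_n=\infty$.

**Theorem 4.2.** *Let $1<p<\infty$, and let the basis be as in Section 2. There is $\mu_0$, depending only on $p$, $d$ and the basis, with the following property. For every data-driven rule with $\mu\ge\mu_0$, every $0<\alpha<1$ and every $1<q\le\infty$,*
$$MS_q(\bar f)=\mathcal B\cap W^*\quad\text{if }J_n=j_n,\qquad\qquad MS_q(\bar f)=W^*\quad\text{if }J_n=\infty .$$
*In particular, these are the maxisets for the $L_p$ loss. If $J_n=\infty$, then moreover, for all $f\in\mathcal D_p$ and $n\ge n_0(\mu,p)$,*
$$\mathbb E\|\bar f_n-f\|_{p,q}^p\le C\Big\|\Big(\frac{|b_I|\wedge v\sqrt{V_I}}{|I|}\Big)\Big\|_{p,q}^p+\frac{C\|f\|_p^{p+1}}{n^p}, \tag{4.4}$$
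*with $C$ independent of $f$ and $n$.*

*Proof.* Put $c_0=\delta/(10K)$ and $\lambda=c_0v$. We need the following variant of the deviation bounds of [1, 11], which is proved in the Appendix.

**Lemma 4.1.** *There is $\mu_0$ such that, for $\mu\ge\mu_0$ and $n\geq n_0(\mu,p)$, each index $I$ has an event $B_I$ with $\mathbb P(B_I)\le Cn^{-p}P_I^{p+1}$, outside which:*

(i) *if $P_I\le v^2/20$, then $\hat P_I<v^2/2$;*

(ii) *if $P_I>v^2/20$, then $|\hat b_I-b_I|$, $|\hat V_I-V_I|$ and $|\hat P_I-P_I|$ are at most $\lambda\sqrt{P_I}$, and $\lambda\sqrt{P_I}\le\delta P_I/2$.*

*Moreover, $z_I=\mathbf 1_{B_I}/|I|$ satisfies $\mathbb E\|z\|_{p,q}^p\le Cn^{-p}\|f\|_p^{p+1}$.*

Let $\Delta_I=a_I(\bar f_n)-a_I$. Consider an index of level $j<J_n$, and work outside $B_I$.

*If $\varrho_I\le\lambda$, then $I$ is not kept.* In case (i), this follows from (4.3). In case (ii), $\sqrt{P_I}>\lambda$, so $I$ is nondegenerate. Therefore
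$$|\hat b_I|\le(K+1)\lambda\sqrt{P_I}\le\frac{\delta v\sqrt{P_I}}5,\qquad \hat V_I\ge\frac{\delta P_I}2 .$$
Thus $\hat b_I^2\le v^2\hat V_I/2$, and (4.3) applies again.

*In all cases, $|\Delta_I|\le C\lambda s_I$.* In case (i), $I$ is not kept and $|b_I|\le KP_I\le Kv\sqrt{P_I}$. In case (ii), a kept index has $|\Delta_I|\le\lambda s_I$. For an index that is not kept, (R2) gives $|b_I|\le\lambda\sqrt{P_I}+C\kappa v\sqrt{P_I}$.

On $B_I$ we use $|\Delta_I|\le2K/|I|$. Altogether,
$$|\Delta_I|\le Cu_I(\lambda)+2Kz_I\qquad(j<J_n). \tag{4.5}$$

"⊃" If $f\in W^*$, then (4.5), Proposition 3.1 and Lemma 4.1 bound the risk of the levels $j<J_n$ by $Ct_n^{\alpha p}$. If $J_n=j_n$ and $f\in\mathcal B$, the remaining levels have norm at most $C\sum_{j\ge j_n}2^{-jd\alpha/2}\le Ct_n^\alpha$.

"⊂" Let $f\in MS_q(\bar f)$. For large $n$, every index with $\varrho_I\le\lambda$ is discarded with probability at least $1/2$. Corollary 3.1 gives $f\in W^*$. If $J_n=j_n$, level $j_n$ is never used, so
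$$\sum_{|I|=2^{-dj_n}}|I||a_I|^p\le Ct_n^{\alpha p}\le C2^{-j_nd\alpha p/2}.$$
Since $j_n$ takes every large integer value, $f\in\mathcal B$.

It remains to prove (4.4). Every index entering $\Gamma_\lambda$ satisfies
$$u_I(\lambda)\le C|I|^{-1}\big(|b_I|\wedge\lambda\sqrt{V_I}\big).$$
For $\varrho_I\le\lambda$ this is (3.1). For a nondegenerate index with $\varrho_I>\lambda$, it follows from $\lambda s_I\le|a_I|$ and $\delta P_I\le V_I$. Now combine (4.5), Theorem 3.1 and Lemma 4.1. □

**Corollary 4.1.** *For $1<q\le\infty$, $W^*$ is the ideal maxiset of non-inflating procedures. It is attained by the counting rule with $\mu\ge\mu_0$.*

*Proof.* By Theorems 4.1 and 4.2, it suffices to check that the counting rule is non-inflating. Outside $B_I$, a kept index falls under case (ii). Hence
$$|\hat b_I|>v\sqrt{P_I/2}\ge2|\hat b_I-b_I|,$$
so that $|\hat b_I|\le2|b_I|$. Definition 4.1 holds with $A=2$ and $\gamma=1$. □

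By Proposition 3.2, the Besov condition in [1, Theorem 5.1] is redundant throughout the range $\alpha p>2$ of that theorem. When $\alpha p<2$, removing the maximal level strictly enlarges the maxiset.

## 5. Comparison with Nonrandom Thresholds

The hard thresholding rule $\hat f^\mu$ keeps the indices of level $j<j_n$ with $|\hat b_I|>v|I|^{1/2}$, where $v=\mu t_n$.

**Theorem 5.1.** *For $1<p<\infty$, $0<\alpha<1$ and $1<q\le\infty$,*
$$\bigcup_{\mu>0}MS_q(\hat f^\mu)=L_\infty\cap\mathcal B\cap W\subsetneq\mathcal B\cap W^*.$$
*Moreover, for all $\mu,\zeta>0$ there is $R<\infty$ such that*
$$\|f\|_\infty>R\ \Longrightarrow\ n^\zeta\,\mathbb E\|\hat f^\mu_n-f\|_{p,q}^p\to\infty. \tag{5.1}$$

*Proof.* We begin with (5.1). Fix a type $\omega\ne0$. Let $x$ be a Lebesgue point of $f$ at which
$$y:=f(x)\|\psi^\omega\|_2^2>\max(10K\mu,\ 65\mu^2/\zeta).$$
Let $I$ be the index of type $\omega$ and level $j_n-1$ whose cube contains $x$, and put $\eta=v|I|^{1/2}$. Then $2^{-d}\mu\le\eta/|I|\le\mu$. As $n\to\infty$, we have $b_I/|I|\to0$ and $V_I/|I|\to y$.

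Take $\tau=4\eta/V_I$, which is at most $1/(2K)$ for large $n$. By (4.2), under $g_\tau$ the variable $\hat b_I$ has mean $(4+o(1))\eta$ and variance at most $3V_I/n=o(\eta^2)$. So $\mathbb P_{g_\tau}(|\hat b_I|>\eta)\ge1/2$ for large $n$. Applying (4.1) with the two densities exchanged,
$$\mathbb P_f(|\hat b_I|>\eta)\ge\tfrac14\exp(-64n\eta^2/V_I)\ge\tfrac14n^{-65\mu^2/y}.$$
On this event the error on $a_I$ is at least $2^{-d-1}\mu$. If $\|f\|_\infty$ is large enough, such points $x$ form a set of positive measure. Fatou's lemma then gives (5.1).

"⊂" Let $f\in MS_q(\hat f^\mu)$. By (5.1) with $\zeta<\alpha p/2$, $f$ is bounded. As in Theorem 4.2, $f\in\mathcal B$. If $|b_I|\le v|I|^{1/2}/2$, the error on $a_I$ is at least $|a_I|$ whether or not $I$ is kept. So (3.2) gives $f\in W$.

"⊃" Let $f\in L_\infty\cap\mathcal B\cap W$, and apply Lemma 4.1 with the constant $\mu_0$. At the levels $j<j_n$ we have $|I|\ge t_n^2$ and $P_I\le m^d\|f\|_\infty|I|$. In both cases of the lemma, therefore, $|\hat b_I-b_I|\le C_ft_n|I|^{1/2}$ outside $B_I$. For $\mu\ge2C_f$, the error on $a_I$ is at most
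$$3\big(|a_I|\wedge v|I|^{-1/2}\big)+2Kz_I .$$
We conclude by (3.2) and the Besov condition.

The strict inclusion is part 4 of Proposition 3.2. □

**Remark 5.1.** Theorem 4.4 of [1] identifies the maxiset of hard thresholding with $\mathcal B\cap W$ when $\alpha p>2$ and $\mu$ is large. This space contains densities of arbitrarily large supremum, for instance the normalized dilates $\Phi(2^l\cdot)$ of the function $\Phi$ in the Appendix. By (5.1), the constant $\mu$ there must be allowed to depend on $f$. With this reading, Theorem 5.1 and Proposition 3.2 show that the identity holds if and only if $\alpha p>2$.

## Concluding remarks

Data-driven thresholding has the same maxiset under the $L_p$ loss as under the Besov loss, with no boundedness, support or weight condition on the density. Its advantage over hard thresholding can be polynomial even for bounded densities (Example 1 below).

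We do not treat $p=1$, $p=\infty$, or reconstruction wavelets of regularity at most $d$. Unlike [16], we do not seek the smallest threshold constant. The optimality in Corollary 4.1 is relative to non-inflating procedures. Rules that keep a coefficient because of its neighbours, such as the tree rules of [2], need not belong to that family.

## 6. Appendix

### Proof of Theorem 3.1

By monotonicity in $q$, we may assume $1<q\le2$. Fix $f$ and $\lambda$, and let $M$ be the uncentered Hardy–Littlewood maximal operator over cubes. Put
$$\xi_L=\frac{(|b_L|/\lambda)\wedge\sqrt{|b_L|}}{|L|},\qquad G=\sup_L\xi_L\mathbf 1_L,\qquad H=MG,\qquad H_I=\inf_IH .$$
Since $G\le CMf/\lambda$, both $G$ and $H$ are in $L_p$. By construction,
$$|b_L|\le\lambda|L|\xi_L+|L|^2\xi_L^2. \tag{6.1}$$

Call a cube $I$ *heavy* if $P_I>\lambda^2$, that is, if $\lambda<s_I|I|$. Set $Z_I=H_I^2+s_IH_I$. By (3.1), every member of $\mathcal S=\{I:\varrho_I>\lambda\}$ is heavy. The constants in Step 1 do not depend on $\delta$.

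*Step 1: Approximation by a polynomial.* For a dyadic cube $J$, let $\pi_J$ be the Taylor polynomial of order $d$, at the centre of $J$, of
$$f_J=\sum_{|L|\ge|J|}a_L\tilde\psi_L .$$
Let $w$ be Lipschitz with compact support, and put $w_I=w(2^j\cdot-k)$ for the cube $I=2^{-j}(k+[0,1)^d)$. We claim that, for every heavy $I\subset J$,
$$\Big|\int(f-\pi_J)\,w_I\Big|\le C_w|I||J|Z_I. \tag{6.2}$$

Suppose that $|L|\ge|I|$ and that $L$ lies within distance $C\ell_L$ of $I$. Then $\xi_L\le CH_I$. Since $\lambda<s_I|L|$, (6.1) gives $|a_L|\le C|L|Z_I$. There are boundedly many such $L$ at each level. Hence, on the support of $w_I$,
$$|f_J-\pi_J|\le CZ_I\sum_{i\ge0}2^{id}|J|\,2^{-i(d+\varepsilon)}\le C|J|Z_I,$$
$$\Big|\sum_{|I|\le|L|<|J|}a_L\tilde\psi_L\Big|\le C|J|Z_I .$$

If $|L|<|I|$, then $\tilde\psi_L$ has mean zero, so $|\int\tilde\psi_Lw_I|\le C|L|\ell_L/\ell_I$. This integral vanishes unless $L$ lies in a fixed dilate of $I$. Summing over such $L$ of one level, we have $\sum|L|\xi_L\le C|I|H_I$. By (6.1),
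$$\sum|b_L|\le C\big(\lambda|I|H_I+|I|^2H_I^2\big)\le C|I|^2Z_I .$$
The factors $\ell_L/\ell_I$ are summable over the levels. This proves (6.2).

Write $\|\pi\|_I=\sup_I|\pi|$. Take $I=J$ in (6.2), with $w_J\ge\mathbf 1_{J^*}$. Equivalence of norms on polynomials of degree at most $d$ gives
$$P_J\le C|J|\,\|\pi_J\|_J+C|J|^2Z_J\qquad(J\text{ heavy}). \tag{6.3}$$

Next, for each type $\omega$, choose a nonzero Lipschitz function $\chi$ with $0\le\chi\le(\psi^\omega)^2$. Consider the functions $w=x^{\mathbf i}\chi$, for multi-indices $|\mathbf i|\le d$. The map $\pi\mapsto\max_w|\int\pi w|$ is a norm on polynomials of degree at most $d$. Because $f\ge0$, we have $|\int fw_I|\le CV_I$. So (6.2) gives
$$|I|\,\|\pi_J\|_I\le CV_I+C|I||J|Z_I\qquad(I\subset J,\ I\text{ heavy}). \tag{6.4}$$

*Step 2: Choice of $\delta$.* Inequalities (6.3) and (6.4) with $J=I$ show that every heavy index satisfies
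$$s_I^2\le C_1V_I/|I|^2+C_1(H_I^2+s_IH_I).$$
If $\delta\le1/(2C_1)$, every degenerate $I\in\mathcal S$ therefore has $s_I\le C_2H_I$, with $C_2$ independent of $\delta$. For such an index, $|b_I|\le\sqrt\delta P_I$ by (2.1), so
$$\xi_I\le\delta^{1/4}s_I\le C_2\delta^{1/4}H_I .$$
For every other index, $\xi_I\le\sqrt K\,u_I(\lambda)/\lambda$. Consequently,
$$G\le\sqrt K\,\Gamma_\lambda/\lambda+C_2\delta^{1/4}MG .$$

Fix $\delta$ so small that also $C_2\delta^{1/4}\|M\|_{L_p\to L_p}\le1/2$. Since $\|G\|_p<\infty$, we obtain $\|G\|_p\le C\|\Gamma_\lambda\|_p/\lambda$. The function $U=\Gamma_\lambda/\lambda+(1+C_2)H$ then satisfies
$$\|U\|_p\le C\|\Gamma_\lambda\|_p/\lambda,\qquad s_I\vee H_I\le\inf_IU\quad(I\in\mathcal S). \tag{6.5}$$

*Step 3: Sums over trees.* Let $\mathcal T$ be a family of dyadic subcubes of $I_0$ that contains, with each member, all the dyadic cubes between that member and $I_0$. We claim that if $s_I\le h$ on $\mathcal T$, then
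$$\sum_{I\in\mathcal T}s_I^q|I|\le Ch^q|I_0|. \tag{6.6}$$

We may assume that $\mathcal T$ is finite. Let $\mathcal T'$ consist of the dyadic cubes $L$ such that $L\subset I^*$ and $|L|=|I|$ for some $I\in\mathcal T$. All these cubes lie in $I_0^*$. If $L\in\mathcal T'$ and $|L|<|I_0|$, then the parent of $L$ is in $\mathcal T'$.

Put $y_L=(\int_Lf)^{q/2}|L|^{1-q}$. Since $q/2\le1$,
$$y_L\le2^{-d(q-1)}\sum_{L'\text{ child of }L}y_{L'} .$$
Every child $L'$ of a member of $\mathcal T'$ satisfies $y_{L'}\le2^{dq}h^q|L'|$, and the children that are not in $\mathcal T'$ are disjoint. Summing over $\mathcal T'$, we find that $\Sigma=\sum_{\mathcal T'}y_L$ satisfies
$$\Sigma\le2^{-d(q-1)}\big(\Sigma+Ch^q|I_0|\big).$$
As $q>1$, this gives $\Sigma\le Ch^q|I_0|$. Finally, $s_I^q|I|$ is at most the sum of $y_L$ over the $m^d$ cubes that form $I^*$, and each $L$ is used at most $m^d$ times. This proves (6.6).

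*Step 4: A Carleson condition.* For $h>0$, let $\mathcal A_h$ be the set of cubes of the indices $I\in\mathcal S$ with $\inf_IU\le h$. By (6.5), they satisfy $s_I\le h$, $H_I\le h$ and $Z_I\le2h^2$. We claim that, for every dyadic cube $Q$,
$$\sum_{I\in\mathcal A_h,\ I\subset Q}s_I^q|I|\le Ch^q|Q|. \tag{6.7}$$

Let $R\geq1$ be a large constant and $I_0\in\mathcal A_h$. Consider the maximal dyadic cubes $J\subset I_0$ with $s_J>Rh$. Let $\mathcal T(I_0)$ be the family of dyadic subcubes of $I_0$ contained in none of them. By (6.6), the sum of $s_I^q|I|$ over $\mathcal T(I_0)$ is at most $C(Rh)^q|I_0|$.

Suppose that one of these cubes $J$ contains a member of $\mathcal A_h$. Then $J$ is heavy and $H_J\le h$, so $Z_J\le2s_J^2/R$. For $R$ large, (6.3) yields
$$\|\pi_J\|_J\ge c|J|s_J^2\ge cR^2h^2|J| .$$
On the other hand, (6.4) and (2.1) give $\|\pi_J\|_I\le Ch^2|J|$ for every $I\in\mathcal A_h$ inside $J$. All these cubes $I$ therefore lie in
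$$\{x\in J:\ |\pi_J(x)|\le CR^{-2}\|\pi_J\|_J\}.$$
For $R$ large enough, this set has measure at most $|J|/2$, whatever the polynomial. Indeed, the unit sphere of the polynomials of degree at most $d$ is compact, and a nonzero polynomial vanishes only on a null set. Fix such an $R$.

Thus the members of $\mathcal A_h$ that lie inside $I_0$ but not in $\mathcal T(I_0)$ cover at most half of $I_0$. Call the maximal ones the successors of $I_0$. Start from the maximal members of $\mathcal A_h$ in $Q$, and take successors repeatedly. The $i$th generation has total volume at most $2^{-i}|Q|$. Every member of $\mathcal A_h$ in $Q$ belongs to the tree of a cube of some generation. Summing over the generations proves (6.7).

*Step 5: Summation.* This step is a standard level-set argument of Littlewood–Paley theory (compare [9]). For $l\in\mathbb Z$, put
$$\mathcal S_l=\{I\in\mathcal S:\ 2^{l-1}<\inf_IU\le2^l\},\qquad F_l=\sum_{I\in\mathcal S_l}s_I^q\mathbf 1_I,\qquad \Omega_l=\{U>2^{l-1}\}.$$
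By (6.5), the sets $\mathcal S_l$ partition $\mathcal S$. The function $F_l$ vanishes outside $\Omega_l$.

For an integer $r\ge1$, expand $F_l^r$ as a sum over nested cubes and apply (6.7) $r$ times, the last time to the maximal cubes of $\mathcal S_l$. This gives $\int F_l^r\le r!\,(C2^{lq})^r|\Omega_l|$. By Hölder's inequality,
$$\int F_l^{2p/q}\le C2^{2lp}|\Omega_l| .$$
Since $F_l(x)=0$ unless $2^{l-1}<U(x)$, we also have
$$\sum_lF_l\le CU^{q/2}\sup_l2^{-lq/2}F_l .$$
The Cauchy–Schwarz inequality now gives
$$\int\Big(\sum_lF_l\Big)^{p/q}\le C\|U\|_p^{p/2}\Big(\sum_l2^{-lp}\int F_l^{2p/q}\Big)^{1/2}\le C\|U\|_p^{p/2}\Big(\sum_l2^{lp}|\Omega_l|\Big)^{1/2}\le C\|U\|_p^p .$$
The left side is $(N_q(\lambda)/\lambda)^p$, so (6.5) completes the proof. □

### Proof of Lemma 4.1

Let $B_I$ be the event that the relevant conclusion fails. Take $n$ so large that $v\le1$ and $r:=nv^2/2\ge\max(p+1,10)$.

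If $P_I\le v^2/20$, then $enP_I/r\le e/10\le e^{-1}$. Chernoff's bound gives
$$\mathbb P(n\hat P_I\ge r)\le(enP_I/r)^r\le C(nP_I)^{p+1}n^{-\mu^2/2}.$$
This suffices when $\mu^2\ge4p+2$.

If $P_I>v^2/20$, then $P_I\ge1/n$ and $\lambda\sqrt{P_I}\le c_0\sqrt{20}\,P_I\le\delta P_I/2$. The functions $\psi_I$, $\psi_I^2$ and $\mathbf 1_{I^*}$ are bounded by $K^2$ and have variance at most $K^4P_I$. Bernstein's inequality gives
$$\mathbb P(B_I)\le6n^{-c_0^2\mu^2/(4K^4)},$$
which is at most $6n^{-p}P_I^{p+1}$ when $c_0^2\mu^2\ge4K^4(2p+1)$.

Finally, Hölder's inequality gives $P_I\le C|I|^{1-1/p}\|f\mathbf 1_{I^*}\|_p$. The part $z^{(j)}$ of $z$ at level $j$ therefore satisfies
$$\mathbb E\|z^{(j)}\|_{p,q}^p\le Cn^{-p}\sum_{|I|=2^{-jd}}|I|^{1-p}P_I^{p+1}\le Cn^{-p}\|f\|_p^{p+1}2^{-jd(1-1/p)} .$$
Sum over $j$ with Minkowski's inequality. □

### End of the proof of Proposition 3.2

Let $\Phi(x)=\sum_ke^{-\nu|k|}\tilde\psi^0(x-k)$. Since $\sum_k\tilde\psi^0(x-k)=1$, we have $|e^{\nu|x|}\Phi(x)-1|\le C\nu$ for small $\nu>0$. Fix $\nu$ so that $\Phi\asymp e^{-\nu|x|}$.

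*Example 1 (part 4).* For $i\ge1$, put $w_i=e^{-\nu i}$ and choose a level $l_i$ with $2^{-dl_i}\asymp w_i^{(2-\alpha)/\alpha}$. Let $\mathcal E_i$ be the set of indices of one fixed type $\omega\ne0$ and level $l_i$ inside the cube $(i,0,\dots,0)+[0,1)^d$. For small $c>0$, the function
$$\Phi+c\sum_iw_i\sum_{I\in\mathcal E_i}\tilde\psi_I$$
is comparable to $\Phi$. Normalize it to obtain a bounded density $f$.

On $\mathcal E_i$ we have $a_I\asymp w_i$ and $\sigma_I\le C(w_i|I|)^{1/2}$. So $|b_I|\le\lambda\sigma_I$ forces $w_i\le C\lambda^\alpha$, while $\sum_{\mathcal E_i}|I||a_I|^p\asymp w_i^p$. For the scaling coefficients $a_I\asymp e^{-\nu|k|}$, the same inequality forces $a_I\le C\lambda^2$. They contribute at most $C\lambda^{\alpha p}\sum a_I^{p-\alpha p/2}\le C\lambda^{\alpha p}$. Hence $f\in W^*$. Also $w_i\le C2^{-dl_i\alpha/2}$, so $f\in\mathcal B$.

However, $|b_I||I|^{-1/2}\asymp w_i^{(2+\alpha)/(2\alpha)}$ on $\mathcal E_i$. For small $\lambda$, the sum that defines $W$ is therefore at least $c\lambda^{2\alpha p/(2+\alpha)}$. So $f\notin W$. Taking $\lambda=v/2$ shows that every hard thresholding rule has risk at least $ct_n^{2\alpha p/(2+\alpha)}$ at this density.

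*Example 2 (parts 2 and 3).* For $0\le\theta<1/p$, let $f_\theta\in\mathcal D_p$ be proportional to $\sum_{l\ge0}2^{ld\theta}\Phi(2^lx)$. By biorthogonality, only the terms $l\ge j$ contribute to a coefficient of level $j$. For these terms, $2^lI^*\subset\{|x|\ge|k|-C\}$. Hence
$$|b_I|\le C|I|^{1-\theta}e^{-\nu|k|/2}. \tag{6.8}$$

Suppose that $\alpha p<2$, and choose
$$\frac{2-\alpha p}{2p}<\theta<\frac{2-\alpha p}{p(2-\alpha)} .$$
Then $f_\theta\le C|x|^{-d\theta}$, with a matching lower bound near $0$. In particular, $\sigma_I^2\le C|I|^{1-\theta}$. The sum that defines $W^*$ is at most
$$\lambda^{\alpha p}\sum_I|I|^{1-p}|b_I|^{(1-\alpha)p}\sigma_I^{\alpha p}\le C\lambda^{\alpha p}\sum_j2^{jd[p-1-(1-\theta)p(1-\alpha/2)]}.$$
The series converges by the upper bound on $\theta$, so $f_\theta\in W^*$. If $f_\theta$ were in $\mathcal B$, its part of level $j$ would have $L_{1/\theta}$ norm at most $C2^{jd(1/p-\theta-\alpha/2)}$. This is summable by the lower bound on $\theta$, whereas $f_\theta\notin L_{1/\theta}$. Part 2 follows.

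Suppose finally that $\alpha p\le2$. The density $f_0$ is unbounded. By (6.8), $|a_I|\le c_k:=Ce^{-\nu|k|/2}$, so $f_0\in\mathcal B$. The sum that defines $W$ is at most
$$C\sum_k\sum_j2^{-jd}\big(c_k\wedge\lambda2^{jd/2}\big)^p .$$
If $\alpha p<2$, bound the minimum by $c_k^{1-\alpha}(\lambda2^{jd/2})^\alpha$. If $\alpha p=2$, then $p>2$, and splitting at $2^{jd/2}=c_k/\lambda$ bounds the inner sum by $Cc_k^{p-2}\lambda^2$. In both cases the total is $O(\lambda^{\alpha p})$. So $f_0\in\mathcal B\cap W$, and part 3 follows. □
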